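\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\bR{{\mathbf R}}
\def\bZ{{\mathbf Z}}
\def\cH{{\cal H}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\def\cG{{\cal G}}
\def\cB{{\cal B}}
\def\cT{{\cal T}}
\def\e{{\rm e}}
\def\one{{\mathbf 1}}
\def\Opt{{\rm Opt}}
\def\qed{\hfill$\Box$}

\title{Hypothesis Testing via Sums of Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski showed that two families of distributions on $\bR^d$, given by convex upper bounds on the logarithms of their moment-generating functions, can be tested with an affine detector found by convex optimization. Outside special cases their test has no near-optimality guarantee, and we show that it can need arbitrarily many times more observations than the best test.

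We restore near-optimality for all such families with compact parameter sets, while staying within convex optimization. Our detector is built from the ratio of two finite sums of exponentials. For every fixed $\delta>0$, it attains the fraction $1-\delta$ of the best error exponent $r$ achievable by any test, and it is given by an explicit convex program with $d\,(r+1/r)^{O(1)}\ln(2/\kappa)$ variables. Here $\kappa$ is the precision of the data: the competing tests must tolerate an increase of the bounds by $\kappa$. This proviso is unnecessary for the standard sub-Gaussian and sub-exponential bounds, and for arbitrary fixed data once $\kappa$ is small enough.
\end{abstract}

\section{Introduction}
The subject of this paper is the following result of Juditsky and Nemirovski \cite[Propositions 3.1 and 3.2]{JN16}, see also \cite[Chapter 2]{JN20}.
\begin{quote}
For $\chi=1,2$, let $F_\chi$ be a convex function on a symmetric convex set $\cH\subset\bR^d$, and let $\cP_\chi$ consist of the distributions $P$ with $\ln\int\e^{h^T\omega}P(d\omega)\le F_\chi(h)$ for all $h\in\cH$. A solution of the convex problem
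\[
\ln\epsilon_\star=\min_{h\in\cH}\tfrac12\left[F_1(-h)+F_2(h)\right]
\]
yields an affine {\sl detector} $\phi$ with $\int\e^{-\phi}dP\le\epsilon_\star$ on $\cP_1$ and $\int\e^{\phi}dP\le\epsilon_\star$ on $\cP_2$. The sign of $\phi(\omega_1)+\dots+\phi(\omega_K)$ then decides between the two families with risk at most $\epsilon_\star^K$.
\end{quote}
One would like such a construction to have two properties:
\begin{itemize}
\item[A)] the detector and a bound on its risk come from a convex program of polynomial size;
\item[B)] no test, however obtained, does much better.
\end{itemize}
For convex hypotheses in the Gaussian, Poisson and Discrete observation schemes, Goldenshluger, Juditsky and Nemirovski \cite{GJN} established both. In \cite{JN16} the scope of A) was greatly enlarged and B) was given up. Subsequent work on quadratic detectors \cite{Cao} and on sub-spherical noise \cite{Gui} deals with particular families and does not restore B) in this generality.

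We show that A) and B) can be had together. Specifically,
\begin{enumerate}
\item Suppose that some detector has risk $\e^{-r}$. Then an explicit convex program yields a detector with risk below $\e^{-(1-\delta)r}$ (Proposition \ref{main}). For fixed $\delta$, the number of variables is linear in $d$, polynomial in $r+1/r$, and logarithmic in the precision to which $F_1,F_2$ are specified.
\item The resulting test has the near-optimality guarantee of \cite{GJN} up to the factor $1/(1-\delta)$. A variant attains the optimal error exponent up to a factor arbitrarily close to 1 (Proposition \ref{tests}).
\item Affine detectors admit no such guarantee. They can need an almost quadratically larger sample for sub-Gaussian hypotheses, and in general their sample size is not bounded by any function of the optimal one (section \ref{sect:ill}).
\end{enumerate}

The {\sl existence} of near-optimal tests between convex families of distributions is classical.\footnote{It goes back to Le Cam \cite{LeCam} and Birg\'e \cite{Birge}. See \cite{BHLP} for error exponents with dependent observations, and \cite{VE} for a recent treatment via R\'enyi projections.} The difficulty is to find them. The least favorable pair solves a problem over measures on $\bR^d$ with a continuum of constraints indexed by $h\in\cH$. Discretizing the observation space, as done for moment classes in \cite{Gul}, or discretizing $\cH$, has a cost exponential in $d$. Closely related families appear in distributionally robust optimization under the name of entropic dominance; Chen, Sim and Xu \cite{CSX} handle them by greedily generating finite relaxations. We are not aware of an earlier polynomial bound on the size of a relaxation sufficient for near-optimal testing.

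Three ingredients of our construction have precedents. Larsson, Ramdas and Ruf \cite{LRR} describe all e-variables of a hypothesis through limits of conic combinations of its constraint functions, and our sums of exponentials are such combinations. We bound these sums from below by entropy certificates similar to those of Chandrasekaran and Shah \cite{CS}. Restricting likelihood ratios to a short list of values is akin to the channel upgrading of Tal and Vardy \cite{TV}. Our contribution is a short list of certificates which depends neither on the data nor on the dimension, along with a proof that this list loses almost nothing.

Section \ref{sect:setup} fixes the setting. Section \ref{sect:det} contains the construction, its guarantees and two examples. The longer proofs are in the appendix.

\section{Setup}\label{sect:setup}
\subsection{Regular families of distributions}
As in \cite{JN16}, we are given {\sl regular data} $(\cH,\cM_\chi,\Phi_\chi)$, $\chi=1,2$. Here $\cH\subset\bR^d$ is a nonempty closed convex set symmetric w.r.t.\ the origin, $\cM_\chi$ is a closed convex set, and $\Phi_\chi(h;\mu):\cH\times\cM_\chi\to\bR$ is continuous, convex in $h$ and concave in $\mu$. We assume that the sets $\cM_\chi$ are nonempty and compact, and for $\kappa\ge0$ we put
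\[
F_\chi(h)=\max_{\mu\in\cM_\chi}\Phi_\chi(h;\mu),\qquad
\cP_\chi^\kappa=\Big\{P:\ \ln\int\e^{h^T\omega}P(d\omega)\le F_\chi(h)+\kappa\ \ \forall h\in\cH\Big\},
\]
where $P$ runs through Borel probability distributions on $\bR^d$. Thus $\cP_\chi:=\cP^0_\chi$ is the {\sl regular family} ${\cal R}[\cH,\cM_\chi,\Phi_\chi]$ of \cite{JN16}. We assume that $\cP_1$ and $\cP_2$ are nonempty. No coercivity or saddle point assumption is needed.

Hypothesis $H_\chi$ on observations $\omega_1,\dots,\omega_K$ states that the conditional distribution of each observation, given the past, belongs to $\cP_\chi$. The {\sl risk} of a test is its worst-case probability of rejecting a true hypothesis.

\subsection{Detectors and affinities}
Let $\alpha\in(0,1)$, $\alpha_1=\alpha$, $\alpha_2=1-\alpha$. The {\sl $\alpha$-risk} of a Borel function $\phi:\bR^d\to\bR$ is the smallest $\epsilon$ such that
\begin{equation}\label{risk}
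\int\e^{-2\alpha_2\phi}dP\le\epsilon\ \ \forall P\in\cP_1,\qquad
\int\e^{2\alpha_1\phi}dP\le\epsilon\ \ \forall P\in\cP_2.
\end{equation}
For $\alpha=1/2$ this is the risk of a detector as defined in \cite{GJN,JN16}. Let $\cT^K_\phi$ be the test which accepts $H_1$ when $\sum_{i=1}^K\phi(\omega_i)\ge0$ and $H_2$ otherwise. By successive conditioning and Markov's inequality, (\ref{risk}) implies that $\cT^K_\phi$ has risk at most $\epsilon^K$.

Our benchmark is given by the affinities
\[
\rho_\alpha(P_1,P_2)=\int(dP_1)^{\alpha_1}(dP_2)^{\alpha_2},\qquad
\rho_\alpha^\kappa=\sup\{\rho_\alpha(P_1,P_2):P_1\in\cP_1^\kappa,\ P_2\in\cP_2^\kappa\}.
\]
By H\"older's inequality, {\sl every} detector has $\alpha$-risk at least $\rho^0_\alpha$. In particular, $\epsilon_\star\ge\rho^0_{1/2}$.

\section{Sums of exponentials and hypothesis testing}\label{sect:det}
\subsection{Situation}
Let us set
\[
\psi(x)=x\ln x-x+1\quad(x\ge0,\ \psi(0)=1),\qquad
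\gamma(a)=\Big(\frac a{\alpha_1}\Big)^{\alpha_1}\Big(\frac{1-a}{\alpha_2}\Big)^{\alpha_2}\quad(0\le a\le1).
\]
The function $\psi$ is convex, nonnegative and vanishes only at 1. The function $\gamma$ increases from 0 to 1 on $[0,\alpha]$ and decreases to 0 on $[\alpha,1]$.

A {\sl design} consists of nodes $0=a_1<\dots<a_m=1$, one of which is $\alpha$, and of two finite sets $W_1,W_2\subset\bR^m_+$. We write
\[
a_{1j}=a_j,\qquad a_{2j}=1-a_j,\qquad\gamma_j=\gamma(a_j),\qquad\gamma_j^+=\max_{i:\,|i-j|\le1}\gamma_i.
\]
With a design we associate the following problem in variables $c\in\bR$ and $(t_{\chi w},g_{\chi w})\in\bR\times\bR^d$, where $\chi=1,2$ and $w\in W_\chi$:
\begin{equation}\label{prog}
\Opt=\inf\left\{c:\
\begin{array}{ll}
t_{\chi w}>0,\quad g_{\chi w}/t_{\chi w}\in\cH&\forall\chi,w\\[3pt]
\sum_{\chi,w}a_{\chi j}w_j\,g_{\chi w}=0&\forall j\le m\\[3pt]
\gamma_j^++\sum_{\chi,w}a_{\chi j}t_{\chi w}\big[w_jF_\chi(g_{\chi w}/t_{\chi w})+\psi(w_j)\big]\le c&\forall j\le m
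\end{array}\right\}.
\end{equation}
The problem is convex, since $tF_\chi(g/t)$ is the perspective of a convex function.

\subsection{Main observation}
\begin{proposition}\label{valid}
For any design and any feasible solution to {\rm(\ref{prog})}, let $h_{\chi w}=g_{\chi w}/t_{\chi w}$ and
\[
f_\chi(\omega)=c+\sum_{w\in W_\chi}t_{\chi w}\Big[\exp\{h_{\chi w}^T\omega-F_\chi(h_{\chi w})\}-1\Big],\qquad\chi=1,2.
\]
Then $f_1,f_2$ are positive on $\bR^d$, and the detector $\phi=\frac12\ln(f_2/f_1)$ has $\alpha$-risk at most $c$.
\end{proposition}
{\bf Proof.} We have $\e^u-1\ge xu-\psi(x)$ for all $u\in\bR$ and $x\ge0$. Apply this inequality with $x=w_j$ to every term of $f_1$ and $f_2$. By the constraints of (\ref{prog}), the terms linear in $\omega$ cancel and we get
\[
a_jf_1(\omega)+(1-a_j)f_2(\omega)\ge\gamma_j^+>0\qquad\forall\omega,\ \forall j.
\]
The cases $j=1,m$ give positivity. Since $\gamma$ is monotone between adjacent nodes, both $\gamma_j^+$ and $\gamma_{j+1}^+$ majorize it on $[a_j,a_{j+1}]$. Hence $af_1+(1-a)f_2\ge\gamma(a)$ for all $a\in[0,1]$. Taking $(a,1-a)$ proportional to $(\alpha_1/f_1,\alpha_2/f_2)$ gives $f_1^{\alpha_1}f_2^{\alpha_2}\ge1$, and therefore $\e^{-2\alpha_2\phi}\le f_1$ and $\e^{2\alpha_1\phi}\le f_2$. Finally, $\int f_\chi dP\le c$ for $P\in\cP_\chi$ by the definition of $\cP_\chi$.\qed

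\subsection{Near-optimality}
\subsubsection{Selecting the design}\label{sect:design}
Our design is determined by four numbers: a relative accuracy $\delta\in(0,1/2]$, an order $\alpha\in[\delta,1-\delta]$, a target exponent $r>0$, and a precision $\kappa\in(0,1]$. It depends neither on the data nor on $d$. Put $\beta=\delta/10$ and $\epsilon_0=\e^{-(1-7\beta)r}$. Below, $C(\delta)$ denotes positive quantities depending solely on $\delta$.

\paragraph{Nodes.} Let $\ell_i=\beta r(1+\beta)^i$, and let $n$ be the smallest integer with $\ell_n\ge r+\ln(1/\beta)$. The nodes are $0$, $\alpha$, $1$ and the two roots of each equation $\gamma(a)=\e^{-\ell_i}$, $0\le i\le n$. Their number $m=2n+5$ is nonincreasing in $r$ and is at most $C(\delta)\ln(2+1/r)$. Denoting by $m_1$ its value at $r=1$, we introduce quantities depending solely on $\delta$:
\begin{equation}\label{consts}
r_0=\beta^{-1}\ln(2m_1),\qquad\theta_0=(\e^{-r_0}/2)^{1/\delta},\qquad\nu=\beta\theta_0\e^{-r_0}/50,\qquad\lambda=\e^{9\nu}.
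\end{equation}
Note that $r_0\ge1$, $\nu\le10^{-3}$ and $\lambda\le1+\beta$.

\paragraph{Sets $W_\chi$.} Let $J_\chi=\{j:a_{\chi j}>0\}$ and
\begin{equation}\label{pi0}
\begin{array}{c}
\displaystyle\pi_j^0=\frac\beta m\Big[\frac{\gamma_j}{\epsilon_0}+\frac{1-\gamma_j}{1-\epsilon_0}\Big]^{-1},\qquad p^0_{\chi j}=a_{\chi j}\pi_j^0,\qquad p_*=\min_{\chi,\ j\in J_\chi}p^0_{\chi j},\\[12pt]
\displaystyle\zeta=\frac{\kappa\nu^2p_*}4,\qquad L=r+2+\ln\frac6{\beta\nu},\qquad k_*=1+\ln\frac m{\nu\zeta}.
\end{array}
\end{equation}
Consider the grid $\cG=\{1\}\cup\{x\ge0:\ln\psi(x)\in\nu\bZ\}$; it contains 0. The set $W_\chi$ consists of all $w\in\cG^m$ such that $w_j=1$ for $j\notin J_\chi$ and
\begin{equation}\label{W}
\sum_{j:\,w_j\notin\{0,1\}}\big|\ln\big(p^0_{\chi j}\psi(w_j)\big)-k\big|\le mL\quad\hbox{for some integer $k$ with $|k|\le k_*$}.
\end{equation}
In particular, the all-ones vector $\one$ belongs to $W_\chi$.

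\subsubsection{Main result}
The precision $\kappa$ is present because the testing problem can be unstable. For instance, the bounds $h^2/2$ and $\max[h^2/2-\kappa,0]$ on $\bR$ differ by at most $\kappa$, yet the first admits ${\cal N}(0,1)$ and the second admits only the unit mass at 0. A procedure which knows $F_\chi$ only within an additive error $\kappa$ has to be valid on all of $\cP_\chi^\kappa$. The following condition rules out this kind of instability.

\paragraph{Condition Q:} {\sl For $\chi=1,2$ and every $h\in\cH$ there are reals $b$ and $Q\ge0$ such that, whenever $u\ge0$ and $Qu^2\le\kappa$, one has $uh\in\cH$ and}
\[
Qu^2\le F_\chi(uh)-bu\le\e^\nu Qu^2.
\]
Let $\phi_U$ be the support function of a convex compact set $U$, and let $\|\cdot\|$ be a seminorm; both may depend on $\chi$. Condition Q holds when each $F_\chi$ is of one of the following types.
\begin{itemize}
\item {\sl Sub-Gaussian:} $\phi_U(h)+\frac12\|h\|^2$ on $\cH=\bR^d$, with any $\kappa$, e.g., $\kappa=1$. This covers the data of \cite[section 3.2.3]{JN16} with compact sets of means and possibly different sets of matrix parameters, and the bounded support data of \cite[Proposition 2.1]{JN16}.
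\item {\sl Sub-exponential:} the same function on a set $\cH\supset\{h:\|h\|\le R\}$, with $\kappa\le R^2/2$.
\item {\sl Sub-Poisson:} $\phi_U(h)+\sum_i\mu_i(\e^{h_i}-1-h_i)$ on $\bR^d$, where $\mu>0$, with $\kappa\le\nu^2\min_i\mu_i/16$. Here one takes $Q=\frac12\e^{-\nu/2}\sum_i\mu_ih_i^2$, so that $Qu^2\le\kappa$ forces $|uh_i|\le\nu/2$.
\end{itemize}

\begin{proposition}\label{main}
Consider problem {\rm(\ref{prog})} with the design of section \ref{sect:design}. Put $\bar\kappa=0$ if Condition Q holds, and $\bar\kappa=\kappa$ otherwise.

{\rm(i)} The size of the design satisfies
\[
N:=m+|W_1|+|W_2|\le(r+1/r)^{C(\delta)}\ln(2/\kappa),
\]
and {\rm(\ref{prog})} has at most $(d+1)N$ variables.

{\rm(ii)} If $\rho_\alpha^{\bar\kappa}\le\e^{-r}$, in particular if some detector has $\alpha$-risk at most $\e^{-r}$ on $\cP_1^{\bar\kappa},\cP_2^{\bar\kappa}$, then
\begin{equation}\label{goal}
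\Opt<\e^{-(1-\delta)r}.
\end{equation}
Thus Proposition \ref{valid} yields a detector with $\alpha$-risk less than $\e^{-(1-\delta)r}$.

{\rm(iii)} For arbitrary data with $\rho^0_\alpha\le\e^{-r}$, relation {\rm(\ref{goal})} holds for all small enough $\kappa>0$.
\end{proposition}
The proof is in Appendices \ref{app:W}--\ref{app:main}. Its idea is that when (\ref{goal}) fails, the Lagrange multipliers of (\ref{prog}) describe two measures with large affinity on $m$ common points. By entropy duality, checking the moment bound for all $h\in\cH$ amounts to checking all reweightings $w$ of these points. The latter form a set of dimension $m=O(\ln(2+1/r))$, which can be discretized at polynomial cost. It then remains to turn the approximately feasible pair into an exactly feasible one without losing much affinity.

\paragraph{Computation.} Like the problem solved in \cite{JN16}, problem (\ref{prog}) involves the data only through $\cH$ and $F_1,F_2$. An a priori bound on its solutions is obtained by using $F_\chi+\kappa$ in place of $F_\chi$; then (\ref{goal}) holds whenever $\rho_\alpha^{2\kappa}\le\e^{-r}$. In this case, for $P\in\cP_\chi$ we have $0<\int f_\chi dP\le c-(1-\e^{-\kappa})\sum_wt_{\chi w}$, so that $t_{\chi w}\le2/\kappa$ at all feasible solutions with $c\le1$. Suppose also that $\cH$ lies between the centered balls of radii $1/R$ and $R\ge2$, and that $|F_\chi|\le R$ on $\cH$. Then the Ellipsoid method \cite{BTN}, given a separation oracle for $\cH$ and first order oracles for $F_\chi$, solves the problem with effort polynomial in $d$, $(r+1/r)^{C(\delta)}$, $\ln(R/\kappa)$ and the number of accuracy digits.

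\paragraph{Limitations.} Our constants are large and have not been optimized, so (i) is a complexity bound rather than a practical recipe. Proposition \ref{valid} applies to any smaller design as well, and one can always keep the better of the resulting detector and the affine one. Also, near-optimality refers to the regular families themselves. We make no such claim for their subfamilies, e.g., for the Gaussian distributions they contain.

\subsection{Testing from repeated observations}
Let ${\rm Risk}^*_K$ be the minimax risk, over all tests, of deciding between $\cP_1^{\bar\kappa}$ and $\cP_2^{\bar\kappa}$ from $K$ {\sl i.i.d.}\ observations. The tests below are valid for the hypotheses $H_1,H_2$, which allow for dependence.
\begin{proposition}\label{tests}
{\rm(i)} Let $\epsilon\in(0,1/2)$ and ${\rm Risk}^*_{K_*}\le\epsilon$. With $\alpha=\frac12$ and $r=\frac1{2K_*}\ln\frac1{4\epsilon(1-\epsilon)}$, problem {\rm(\ref{prog})} yields a detector $\phi$ such that $\cT_\phi^K$ has risk at most $\epsilon$ whenever
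\[
K\ge\frac1{1-\delta}\cdot\frac{2K_*}{1-\ln(4(1-\epsilon))/\ln(1/\epsilon)}.
\]
{\rm(ii)} Let a real $E>0$ satisfy $E\le\limsup_{K\to\infty}K^{-1}\ln(1/{\rm Risk}^*_K)$, and let $r=(1-\delta)^2E$. Every $\delta^2$-net in $[\delta,1-\delta]$ contains an $\alpha$ for which {\rm(\ref{goal})} holds. For the corresponding detector $\phi$ and every $K$, the risk of $\cT^K_\phi$ is at most $\exp\{-(1-\delta)^3EK\}$.

Both claims remain true for all small enough $\kappa$ when ${\rm Risk}^*_K$ is defined via $\cP_1,\cP_2$.
\end{proposition}
The proof is in Appendix \ref{app:tests}. For fixed $\delta$ and $\epsilon\le1/4$, the size of the program in (i) is polynomial in $d$, $K_*$, $\ln(1/\epsilon)$ and $\ln(2/\kappa)$. Neither $K_*$ nor $E$ has to be known: every feasible solution certifies its own risk, so one can search over $r$. Detectors with $\alpha=1/2$ can also be used directly in the multiple testing procedures of \cite[section 3.3]{JN16}, which rely on (\ref{risk}) only.

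\subsection{Illustration: what affine detectors lose}\label{sect:ill}
In both examples $d=1$, $\cH=\bR$, the sets $\cM_\chi$ are singletons, and $x>0$ is small. We take $\delta=\alpha=1/2$.

\paragraph{Sub-Gaussian case.} Let $F_1(h)=xh^2/2$ and $F_2(h)=xh+h^2/2$. A test with an affine detector compares the sample mean with a threshold. If its risk on ${\cal N}(0,x)$ and ${\cal N}(x,1)$ is at most $1/4$, it must accept $H_1$ whenever the sample mean is negative, and this forces $K\ge0.45\,x^{-2}$.

Now let $P_\chi\in\cP_\chi$ have densities $p_\chi$ w.r.t.\ a common measure, and put $D^2=\int(\sqrt{p_2}-\sqrt{p_1})^2=2[1-\rho_{1/2}(P_1,P_2)]$ and $M=3\sqrt{\ln(1/x)}$. The means of $P_1,P_2$ are $0$ and $x$, the second moment of $P_1$ is at most $x$, and the region $|\omega|>M$ contributes $O(x^4)$ to either mean. Hence
\[
\frac x2\le\int_{|\omega|\le M}\omega\Big[(\sqrt{p_2}-\sqrt{p_1})^2+2\sqrt{p_1}(\sqrt{p_2}-\sqrt{p_1})\Big]\le MD^2+2\sqrt x\,D.
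\]
For small $x$ this gives $D^2\ge x/(4M)$, so that $\rho^0_{1/2}\le\e^{-x/(8M)}$. Condition Q holds with $\kappa=1$. Our test therefore attains risk $1/4$ with $O(x^{-1}\sqrt{\ln(1/x)})$ observations.

\paragraph{Unbounded gap.} Let $F_1(h)=\ln(1+\frac x2(\e^h-1))$ and $F_2(h)=xh$. Then $\cP_1$ contains all distributions on $[0,1]$ with mean $x/2$, and $\cP_2^\kappa$ consists of the unit mass at $x$. Let $K\le1/x$. The distribution with mass $\frac1{2K}$ at $Kx$ and the remaining mass at 0 belongs to $\cP_1$, and under it the sum of $K$ observations equals $Kx$ with probability $\frac12(1-\frac1{2K})^{K-1}\ge\frac14$. Thus {\sl every} test based on this sum, even a randomized one, has risk at least $1/5$.

On the other hand, take $\kappa=x/50$. Every $P\in\cP_1^\kappa$ is supported on $[0,\infty)$ and, by Jensen's inequality, has mean at most $4[F_1(1/4)+\kappa]\le2x/3$. So $P(\{x\})\le2/3$ and $\rho_{1/2}^\kappa\le\sqrt{2/3}<\e^{-1/5}$. By Proposition \ref{main}, a program with $O(\ln(1/x))$ variables yields a test with risk at most $\e^{-K/10}$, however small $x$ is.

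\appendix
\section{Proofs}
\subsection{The sets $W_\chi$}\label{app:W}
\paragraph{Proof of Proposition \ref{main}(i).} Fix $\chi$ and $k$. For $j\in J_\chi$ and $x\in\cG$, put $d_j(x)=0$ if $x\in\{0,1\}$, and $d_j(x)=|\ln(p^0_{\chi j}\psi(x))-k|$ otherwise. Since $\psi$ takes every value at most twice,
\[
\sum_{x\in\cG}\e^{-d_j(x)/L}\le2+\frac4{1-\e^{-\nu/L}}\le6+\frac{4L}\nu\le\frac{10L}\nu.
\]
A vector satisfying (\ref{W}) with this $k$ has $\e^m\prod_{j\in J_\chi}\e^{-d_j(w_j)/L}\ge1$. Summing over $w$ and $k$, we get
\[
|W_\chi|\le(2k_*+1)(30L/\nu)^m.
\]
For $r\le1$ we have $L\le C(\delta)$ and $m\le C(\delta)\ln(3/r)$. For $r\ge1$ we have $L\le C(\delta)r$ and $m\le m_1$. As $r+1/r\ge2$, in both cases $(30L/\nu)^m\le(r+1/r)^{C(\delta)}$.

It remains to bound $k_*$. We have $\gamma_j\le2a_{\chi j}^\delta$, so that $a_{\chi j}\ge(\e^{-\ell_n}/2)^{1/\delta}$ for $j\in J_\chi$. Besides, $\ell_n\le2(r+\ln(1/\beta))$ and $\pi_j^0\ge\beta\epsilon_0(1-\epsilon_0)/m$. Hence $\ln(1/p_*)\le C(\delta)(r+1/r)$ and $k_*\le C(\delta)(r+1/r)+\ln(1/\kappa)$, and (i) follows.\qed

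\medskip
The next lemma says that $W_\chi$ approximates many weighted entropies at once. From now on, when $\chi$ is fixed, sums over $j$ run through $J_\chi$, and the remaining coordinate of $w$ is set to 1.

\begin{lemma}\label{round}
Fix $\chi$. Let reals $p_j\ge p^0_{\chi j}$, $j\in J_\chi$, satisfy $\sum_jp_j/p^0_{\chi j}\le3m\e^r/\beta$, and let $S(w)=\sum_jp_j\psi(w_j)$. Every $w\ge0$ with $S(w)\le1/\zeta$ is a convex combination of vectors $\tilde w\in W_\chi$ with $S(\tilde w)\le\e^{2\nu}\max[S(w),\zeta]$.
\end{lemma}
{\bf Proof.} Put $\bar S=\max[S(w),\zeta]$, $z=\nu\bar S/m$ and $\psi_j=\max[\psi(w_j),z/p_j]$. Then
\begin{equation}\label{psisum}
\sum_jp_j\psi_j\le(1+\nu)\bar S\le2mz/\nu.
\end{equation}
Each $w_j$ belongs to a segment both of whose endpoints $x$ lie in $\cG$ and satisfy
\[
\psi(x)\le\e^\nu\psi_j,\qquad\hbox{and either }x\in\{0,1\}\hbox{ or }\psi(x)\ge\e^{-\nu}\psi_j.
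\]
Indeed, if $\psi(w_j)\ge z/p_j$, take the points of $\cG$ adjacent to $w_j$. Otherwise take 1 and, on the same side of 1 as $w_j$, the point of $\cG$ closest to 1 among those with $\psi\ge\psi_j$. Such a point can be missing only on the left side, when $\psi_j>1$, and then we take 0.

The vector $w$ is a convex combination of the vertices $\tilde w$ of the product of these segments, and $S(\tilde w)\le\e^{2\nu}\bar S$ by (\ref{psisum}). Let $k=\lfloor\ln z\rfloor$, so that $|k|\le k_*$. When $\tilde w_j\notin\{0,1\}$, we have
\[
\big|\ln\big(p^0_{\chi j}\psi(\tilde w_j)\big)-k\big|\le2+\ln(p_j\psi_j/z)+\ln(p_j/p^0_{\chi j}),
\]
and both logarithms on the right are nonnegative for all $j\in J_\chi$. If at most $m$ positive reals $x_j$ have sum at most $mA$ with $A\ge\e$, then $\sum_j\ln x_j\le\sum_j(\ln A-1+x_j/A)\le m\ln A$. Therefore the sum in (\ref{W}) is at most $m[2+\ln(2/\nu)+\ln(3\e^r/\beta)]=mL$, that is, $\tilde w\in W_\chi$.\qed

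\subsection{Correcting a pair of distributions}
Discretization will give us bounds on $\lambda\ln\int\e^{h^T\omega/\lambda}dP$ instead of $\ln\int\e^{h^T\omega}dP$. Here are two ways to remove the factor $\lambda>1$.

\begin{lemma}\label{repair}
Let $P_1,P_2$ be discrete distributions on $\bR^d$ with finite expectations, and let $M_\chi(h)=\int\e^{h^T\omega/\lambda}dP_\chi$. Each of the following properties can be ensured by a pair of distributions $P_1',P_2'$ such that $\int\e^{h^T\omega}dP'_\chi\le M_\chi(h)^\lambda$ for all $h$.

{\rm(a)} For a given $x\in\bR^d$, one has $P'_\chi(\{x\})\ge P_\chi(\{x\})^\lambda$, $\chi=1,2$.

{\rm(b)} Provided that $\theta:=\sum_x\min[P_1(\{x\}),P_2(\{x\})]$ exceeds $t:=1-1/\lambda$, one has
\[
1-\rho_\alpha(P_1',P_2')\le(1-t/\theta)^{-3}\,[1-\rho_\alpha(P_1,P_2)].
\]
\end{lemma}
{\bf Proof.} (a) Fix $\chi$ and let $p=P_\chi(\{x\})$. If $p\in\{0,1\}$, take the unit mass at the expectation of $P_\chi$. Otherwise let $x'$ be the conditional expectation of $\omega$ given $\omega\ne x$, and put $X(h)=p\e^{h^Tx/\lambda}$, $Y(h)=(1-p)\e^{h^Tx'/\lambda}$. By Jensen's inequality, $X+Y\le M_\chi$. The function
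\[
V=(X+Y)^\lambda-X^\lambda=\lambda\int_0^1Y\,(X+sY)^{\lambda-1}ds
\]
is log-convex in $h$, because sums, products, positive powers and integrals preserve log-convexity. Hence $V(h)\ge(1-p^\lambda)\e^{h^Tz}$ with $z=\nabla\ln V(0)$. The distribution with mass $p^\lambda$ at $x$ and mass $1-p^\lambda$ at $z$ has moment-generating function at most $X^\lambda+V\le M_\chi^\lambda$.

(b) Let $P_0=\theta^{-1}\min[P_1,P_2]$, and let $z$ be its expectation. We can write $P_\chi=(1-t)\tilde P_\chi+tP_0$ with probability distributions $\tilde P_\chi$. The arithmetic-geometric mean and Jensen inequalities give
\[
M_\chi(h)\ge\Big(\int\e^{h^T\omega/\lambda}d\tilde P_\chi\Big)^{1/\lambda}\e^{th^Tz/\lambda}.
\]
So the images $P_\chi'$ of $\tilde P_\chi$ under the bijection $\omega\mapsto\omega/\lambda+tz$ satisfy the required moment bound, and $\rho_\alpha(P_1',P_2')=\rho_\alpha(\tilde P_1,\tilde P_2)$.

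Next, $1-\rho_\alpha(P_1,P_2)=\sum_x\Delta(P_1(\{x\}),P_2(\{x\}))$, where $\Delta(u,v)=\alpha_1u+\alpha_2v-u^{\alpha_1}v^{\alpha_2}$. For $u,v>0$, Taylor's formula in $v$ reads
\[
\Delta(u,v)=\alpha_1\alpha_2(v-u)^2\int_0^1(1-s)\,u^{\alpha_1}\,[(1-s)u+sv]^{\alpha_2-2}ds.
\]
It shows that subtracting $(t/\theta)\min[u,v]$ from both arguments multiplies $\Delta$ by at most $(1-t/\theta)^{-2}$; this is trivially so when $\min[u,v]=0$ as well. Dividing both arguments by $1-t$ multiplies $\Delta$ by $(1-t)^{-1}\le(1-t/\theta)^{-1}$.\qed

\subsection{Proof of Proposition \ref{main}(ii), (iii)}\label{app:main}
Assume that $\Opt\ge\e^{-(1-\delta)r}$. In steps 1$^0$--7$^0$ we construct distributions
\begin{equation}\label{target}
P_\chi'\in\cP_\chi^{\bar\kappa},\ \chi=1,2,\quad\hbox{with}\quad\rho_\alpha(P_1',P_2')\ge\e^{-(1-2\beta)r}>\e^{-r}.
\end{equation}
This proves (ii). In step 8$^0$ we deduce (iii).

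\paragraph{1$^0$. Multipliers.} The point with all $t_{\chi w}=1$, all $g_{\chi w}=0$ and large $c$ satisfies the equations in (\ref{prog}) and strictly satisfies the last $m$ inequalities. It lies in the relative interior of the convex set given by the first line of (\ref{prog}), since 0 is in the relative interior of $\cH$. By the Lagrange duality theorem under the Slater condition \cite[Theorem 28.2]{Rock}, there are $\pi_j\ge0$ and $y_j\in\bR^d$ such that $\Opt$ is the infimum of
\[
c\Big(1-\sum_j\pi_j\Big)+\sum_j\pi_j\gamma_j^++\sum_{\chi,w}t_{\chi w}\sum_ja_{\chi j}\Big[\pi_j\psi(w_j)-w_j\big(h_{\chi w}^Ty_j-\pi_jF_\chi(h_{\chi w})\big)\Big]
\]
over $c\in\bR$, $t_{\chi w}>0$ and $h_{\chi w}\in\cH$. Since this infimum is finite, we get $\sum_j\pi_j=1$, $\Opt=\sum_j\pi_j\gamma_j^+$, and
\begin{equation}\label{mult}
\sum_ja_{\chi j}w_j\big[h^Ty_j-\pi_jF_\chi(h)\big]\le\sum_ja_{\chi j}\pi_j\psi(w_j)\qquad\forall(\chi,\ w\in W_\chi,\ h\in\cH).
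\end{equation}

\paragraph{2$^0$. The weights.} Let $\sigma=\sum_j\pi_j\gamma_j$. By the choice of nodes, $\gamma_j^+\le\e^{\beta r}\gamma_j^{1-\beta}$ for $1<j<m$, and $\gamma_1^+=\gamma_m^+\le\beta\e^{-r}$. Also $\pi_1+\pi_m\le1-\sigma$. By Jensen's inequality,
\[
\Opt\le\e^{\beta r}\sigma^{1-\beta}+\beta\e^{-r}(1-\sigma).
\]
The right hand side increases in $\sigma\in[0,1]$. At $\sigma=\epsilon_0$ it is at most $\epsilon_0(\e^{2\beta r}+\beta r)<\epsilon_0\e^{3\beta r}=\e^{-(1-\delta)r}$. Hence $\sigma>\epsilon_0$.

By (\ref{pi0}),
\begin{equation}\label{small}
\sum_j\pi_j^0\gamma_j\le\beta\epsilon_0,\qquad\sum_j\pi_j^0(1-\gamma_j)\le\beta(1-\epsilon_0),\qquad4\zeta\le p_*\le\pi_1^0\le\beta(1-\epsilon_0).
\end{equation}
We raise the small multipliers to the level $\pi^0_j$ by setting
\[
\bar\pi_j=\max[\pi_j,\pi_j^0],\quad\tau_j=\pi_j/\bar\pi_j,\quad\xi_j=y_j/\bar\pi_j,\quad p_{\chi j}=a_{\chi j}\bar\pi_j,\quad s_\chi=\sum_jp_{\chi j},
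\]
and we put $\cB=\{j:\pi_j\ge\pi_j^0\}$. Thus $\tau_j\in[0,1]$, $\tau_j=1$ on $\cB$, and $s_1+s_2=\sum_j\bar\pi_j\le1+\beta$. From $\sigma>\epsilon_0$ and (\ref{small}) we get
\begin{equation}\label{sigmaB}
\sigma_\cB:=\sum_{j\in\cB}\bar\pi_j\gamma_j\ge(1-\beta)\epsilon_0,\qquad\sum_j\bar\pi_j(1-\gamma_j)\le(1+\beta)(1-\epsilon_0).
\end{equation}
In particular, $\cB$ contains an index other than 1 and $m$, so that
\begin{equation}\label{pB}
\sum_{j\in\cB}p_{\chi j}\ge p_*,\qquad\chi=1,2.
\end{equation}
Finally,
\[
\sum_j\frac{\bar\pi_j}{\pi_j^0}\le m+\frac m\beta\Big[\frac\sigma{\epsilon_0}+\frac{1-\sigma}{1-\epsilon_0}\Big]\le\frac{3m\e^r}\beta,
\]
so Lemma \ref{round} applies to $p_j=p_{\chi j}$.

\paragraph{3$^0$. From $W_\chi$ to all reweightings.} In steps 3$^0$--5$^0$ we fix $\chi$ and omit it from the notation. Let
\[
v_j(h)=h^T\xi_j-\tau_jF(h),\qquad D_w(h)=\sum_jp_jw_jv_j(h),\qquad S(w)=\sum_jp_j\psi(w_j).
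\]
By (\ref{mult}) and $\pi_j\le\bar\pi_j$, we have $D_w(h)\le S(w)$ for $w\in W_\chi$. In particular, $D_\one(h)\le0$ on $\cH$. Since $D_w$ is linear in $w$, Lemma \ref{round} gives
\begin{equation}\label{allw}
D_w(h)\le\e^{2\nu}\max[S(w),\zeta]\qquad\forall(h\in\cH,\ w\ge0:\ S(w)\le1/\zeta).
\end{equation}
Put $\bar\zeta=0$ if Condition Q holds, and $\bar\zeta=\zeta$ otherwise. We claim that
\begin{equation}\label{allw2}
D_w(h)\le\lambda[S(w)+\bar\zeta]\qquad\forall(h\in\cH,\ w\ge0:\ S(w)\le1/\zeta).
\end{equation}
By (\ref{allw}) and $D_\one\le0$, the only case to be checked is the one where Condition Q holds and $0<S(w)<\zeta$.

\paragraph{4$^0$. The remaining case of (\ref{allw2}).} Fix $h\in\cH$, take $b,Q$ from Condition Q, and put
\[
A_w=\sum_jp_jw_j(h^T\xi_j-\tau_jb),\qquad T_w=\sum_jp_jw_j\tau_j,
\]
so that $D_w(uh)=uA_w-T_w[F(uh)-bu]$. Letting $u\to+0$ in $D_\one(uh)/u\le0$, we get $A_\one\le0$.

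For $|x-1|\le\nu$ we have $\frac{(x-1)^2}{2(1+\nu)}\le\psi(x)\le\frac{(x-1)^2}{2(1-\nu)}$. Hence $S>\zeta$ on the boundary of the cube $\max_j|w_j-1|\le\nu$. As $S$ is convex and $S(\one)=0$, we can write $w=\one+t(w'-\one)$, where $t\in(0,1)$, $S(w')=\zeta$, and both $w$ and $w'$ lie in this cube. Using $\frac{1+\nu}{1-\nu}\le\e^{2.5\nu}$ and (\ref{pB}), we obtain
\[
A_w\le tA_{w'},\qquad t^2\zeta\le\e^{2.5\nu}S(w),\qquad T_{w'}\le\e^{2.5\nu}T_w,\qquad\min[T_w,T_{w'}]\ge p_*/2.
\]
By (\ref{allw}) and Condition Q, $uA_{w'}\le\e^{2\nu}[T_{w'}Qu^2+\zeta]$ whenever $u\ge0$ and $Qu^2\le\kappa$. If $Q>0$, choose $u$ with $T_{w'}Qu^2=\zeta$, which is allowed since $\zeta/T_{w'}\le\kappa$. If $Q=0$, let $u\to\infty$. In both cases $A_{w'}\le2\e^{2\nu}\sqrt{T_{w'}Q\zeta}$, and so $A_w\le2\sqrt{\lambda S(w)T_wQ}$. Consequently,
\[
D_w(uh)\le2\sqrt{\lambda S(w)\,T_wQu^2}-T_wQu^2\le\lambda S(w)\qquad\hbox{when }u\ge0,\ Qu^2\le\kappa.
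\]
If $Q\le\kappa$, we take $u=1$ and are done. Otherwise, at $u=\sqrt{\kappa/Q}<1$ the middle expression is nonpositive, because $4\lambda S(w)\le4\lambda\zeta\le T_w\kappa$. The function $u\mapsto D_w(uh)$ is concave on $[0,1]$ and vanishes at 0, since Condition Q implies $F(0)=0$. Therefore $D_w(h)\le0$, and (\ref{allw2}) is proved.

\paragraph{5$^0$. An exponential inequality.} We now use the Gibbs variational principle. Given $h\in\cH$, let $Z=s^{-1}\sum_jp_j\e^{v_j(h)/\lambda}$ and $w_j=\e^{v_j(h)/\lambda}/Z$. Then $\sum_jp_jw_j=s$, so that $w_j\le s/p_*$ and
\[
S(w)=\sum_jp_jw_j\ln w_j=\lambda^{-1}D_w(h)-s\ln Z,\qquad S(w)\le s\ln(s/p_*)\le4/p_*\le1/\zeta.
\]
By (\ref{allw2}), $s\ln Z\le\bar\zeta$. Since $\bar\zeta\le s$, this gives $sZ\le s+2\bar\zeta$.

Restoring the index $\chi$, put $q_{\chi j}=p_{\chi j}/(s_\chi+2\bar\zeta)$, $1\le j\le m$. Then
\begin{equation}\label{expo}
\sum_jq_{\chi j}\exp\big\{u\,[h^T\xi_j-\tau_jF_\chi(h)]/\lambda\big\}\le1\qquad\forall(h\in\cH,\ u\in[0,1]).
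\end{equation}
Indeed, we have just proved this for $u=1$, it is evident for $u=0$, and the left hand side is convex in $u$.

\paragraph{6$^0$. A pair of distributions.} In (\ref{expo}), index $j$ carries only the fraction $\tau_j$ of $F_\chi(h)$. We make up the deficit by a stick-breaking construction. Call a {\sl word} a finite sequence ${\bf j}=(j_1,\dots,j_l)$ with $j_l\in\cB$ and $j_1,\dots,j_{l-1}\notin\cB$. For a word, put
\[
u_1=1,\quad u_{i+1}=(1-\tau_{j_i})u_i,\qquad x({\bf j})=\sum_{i=1}^lu_i\xi_{j_i},\qquad q_\chi({\bf j})=\prod_{i=1}^lq_{\chi j_i}.
\]
The point $x({\bf j})$ does not depend on $\chi$. Since $\tau_{j_l}=1$, we have $\sum_iu_i\tau_{j_i}=1$. Therefore, for $h\in\cH$,
\begin{equation}\label{words}
\sum_{\bf j}q_\chi({\bf j})\,\e^{[h^Tx({\bf j})-F_\chi(h)]/\lambda}
=\sum_{\bf j}\prod_iq_{\chi j_i}\e^{u_i[h^T\xi_{j_i}-\tau_{j_i}F_\chi(h)]/\lambda}\le1.
\end{equation}
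To see the inequality, note that $u_i\in[0,1]$ depends on $j_1,\dots,j_{i-1}$ only. By (\ref{expo}), the factors are thus the transition probabilities of a process which may be killed at each step, and different words are disjoint events for this process.

Summing a geometric series and using (\ref{pB}), we find
\[
Z_\chi:=\sum_{\bf j}q_\chi({\bf j})=\frac{\sum_{j\in\cB}p_{\chi j}}{\sum_{j\in\cB}p_{\chi j}+2\bar\zeta}\le1,\qquad\lambda\ln(1/Z_\chi)\le\frac{2\lambda\bar\zeta}{p_*}\le\bar\kappa.
\]
Let $P_\chi$ be the distribution of $x({\bf j})$ when ${\bf j}$ is drawn with probabilities $q_\chi({\bf j})/Z_\chi$. It has finite expectation, since the length of the word is geometrically distributed. By (\ref{words}),
\begin{equation}\label{almost}
\lambda\ln\int\e^{h^T\omega/\lambda}dP_\chi\le F_\chi(h)+\bar\kappa\qquad\forall h\in\cH.
\end{equation}

Let us bound $\rho:=\rho_\alpha(P_1,P_2)$ from below. Put $T=\sum_j\bar\pi_j+4\bar\zeta\le1+2\beta$. The arithmetic-geometric mean inequality gives $(s_1+2\bar\zeta)^{\alpha_1}(s_2+2\bar\zeta)^{\alpha_2}\le\alpha_1^{\alpha_1}\alpha_2^{\alpha_2}T$, whence
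\[
q_{1j}^{\alpha_1}q_{2j}^{\alpha_2}\ge\bar\pi_j\gamma_j/T.
\]
Neither dividing by $Z_\chi$ nor merging words with the same $x({\bf j})$ can decrease the affinity. Summing over words, we get
\[
\rho\ge\frac{\sigma_\cB}{T-\sum_{j\notin\cB}\bar\pi_j\gamma_j}.
\]
By (\ref{small}), (\ref{sigmaB}), the bound $\frac{1+2\beta}{1-\beta}\le1+4\beta$ and Bernoulli's inequality,
\begin{equation}\label{aff}
\frac1\rho\le1+\frac{\sum_j\bar\pi_j(1-\gamma_j)+4\bar\zeta}{\sigma_\cB}\le1+(1+4\beta)\Big(\frac1{\epsilon_0}-1\Big)\le\epsilon_0^{-(1+4\beta)}\le\e^{(1-3\beta)r}.
\end{equation}
Besides, some $j\in\cB$ satisfies $\bar\pi_j\gamma_j\ge\sigma_\cB/m$, and the one-letter word $(j)$ gives
\begin{equation}\label{atom}
P_1(\{\xi_j\})^{\alpha_1}P_2(\{\xi_j\})^{\alpha_2}\ge\frac{\sigma_\cB}{mT}\ge\frac{\epsilon_0}{2m}.
\end{equation}

\paragraph{7$^0$. Removing $\lambda$.} By (\ref{almost}), either part of Lemma \ref{repair} produces distributions $P'_\chi\in\cP_\chi^{\bar\kappa}$.

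Let $r>r_0$. Then $2m\le2m_1\le\e^{\beta r}$. Part (a), applied at the point $\xi_j$ from (\ref{atom}), gives
\[
\rho_\alpha(P_1',P_2')\ge\Big(\frac{\epsilon_0}{2m}\Big)^\lambda\ge\e^{-\lambda(1-6\beta)r}\ge\e^{-(1-2\beta)r}.
\]

Now let $r\le r_0$; here we use part (b) and its notation. As $\alpha\in[\delta,1-\delta]$, we have $u^{\alpha_1}v^{\alpha_2}\le\min[u,v]^\delta\max[u,v]^{1-\delta}$, so $\rho\le2\theta^\delta$ by H\"older's inequality. Since $\rho\ge\e^{-r_0}$ by (\ref{aff}), it follows that $\theta\ge\theta_0$. By (\ref{consts}), $t/\theta\le9\nu/\theta_0=0.18\,\beta\e^{-r_0}$, and hence $(1-t/\theta)^{-3}\le1+\beta\e^{-r}$. Relation (\ref{aff}) also gives $1-\rho\le r$. Therefore
\[
\rho_\alpha(P_1',P_2')\ge\rho-\beta\e^{-r}(1-\rho)\ge\e^{-r}(\e^{3\beta r}-\beta r)\ge\e^{-(1-2\beta)r}.
\]
Relation (\ref{target}) is proved in both cases.

\paragraph{8$^0$. Proof of (iii).} Suppose that (\ref{goal}) fails along a sequence $\kappa_i\to+0$. By (\ref{target}), there are $P_\chi^i\in\cP_\chi^{\kappa_i}$ with $\rho_\alpha(P_1^i,P_2^i)\ge\e^{-(1-2\beta)r}$. Orthogonal projection onto the linear span of $\cH$ preserves these inclusions and does not decrease the affinity, so we may assume that $\cH$ has 0 in its interior. The moment bounds then make both sequences tight, and along a subsequence they converge weakly to distributions $P_1^\infty,P_2^\infty$. The functions $\e^{h^T\omega}$ are continuous and nonnegative, whence $P^\infty_\chi\in\cP_\chi$. The affinity is upper semicontinuous w.r.t.\ weak convergence of the pair \cite[Theorem 19]{vEH}. Thus $\rho^0_\alpha\ge\e^{-(1-2\beta)r}>\e^{-r}$, contrary to the premise of (iii).\qed

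\subsection{Proof of Proposition \ref{tests}}\label{app:tests}
\paragraph{1$^0$.} Under the premise of (i), for every pair $P_\chi\in\cP_\chi^{\bar\kappa}$ the $K_*$-fold products satisfy $\theta:=\int\min[dP_1^{K_*},dP_2^{K_*}]\le2\epsilon$. By the Cauchy--Schwarz inequality,
\[
\rho_{1/2}(P_1,P_2)^{K_*}\le\sqrt{\theta(2-\theta)}\le2\sqrt{\epsilon(1-\epsilon)}=\e^{-rK_*}.
\]
So $\rho_{1/2}^{\bar\kappa}\le\e^{-r}$. By Proposition \ref{main}(ii), we get a test with risk at most $\e^{-(1-\delta)rK}$, and this is at most $\epsilon$ for the indicated $K$.

\paragraph{2$^0$.} For (ii), fix a pair $P_\chi\in\cP_\chi^{\bar\kappa}$ and let $\Lambda(\alpha)=-\ln\rho_\alpha(P_1,P_2)$. By Chernoff's theorem \cite{Chernoff}, the optimal error exponent for this pair is $\sup_{0<\alpha<1}\Lambda(\alpha)$, so this supremum is at least $E$. The function $\Lambda$ is nonnegative and concave, or identically $+\infty$. Hence
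\begin{equation}\label{conc}
\Lambda(\alpha)\ge\min\Big[\frac\alpha{\alpha'},\frac{1-\alpha}{1-\alpha'}\Big]\Lambda(\alpha')\qquad\forall\alpha,\alpha'\in(0,1).
\end{equation}
It follows that $\min_{\delta\le\alpha\le1-\delta}\rho_\alpha(P_1,P_2)\le\e^{-(1-\delta)E}$ for every pair.

The affinity is convex and continuous in $\alpha$ on the compact segment $[\delta,1-\delta]$, and concave in $(P_1,P_2)$ on the convex set $\cP_1^{\bar\kappa}\times\cP_2^{\bar\kappa}$. By Fan's minimax theorem \cite{Fan}, the minimum over $\alpha$ and the supremum over pairs can be interchanged. So $\rho^{\bar\kappa}_{\alpha'}\le\e^{-(1-\delta)E}$ for some $\alpha'\in[\delta,1-\delta]$. If $\alpha$ is a point of the net with $|\alpha-\alpha'|\le\delta^2$, then (\ref{conc}) gives $\rho_\alpha^{\bar\kappa}\le\e^{-(1-\delta)^2E}=\e^{-r}$, and Proposition \ref{main}(ii) completes the proof of (ii).

The last claim of the proposition follows from the same arguments applied to $\cP_1,\cP_2$, with Proposition \ref{main}(iii) in place of Proposition \ref{main}(ii).\qed

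\end{document}
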